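\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\disc}{disc}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{A single stable block-symmetric linearization\\
for matrix polynomials of even degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

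\begin{document}
\maketitle

\begin{abstract}
For a matrix polynomial of odd degree, one block-symmetric linearization is
known to have good conditioning and backward error for all eigenvalues. For
even degree, the literature recommends two linearizations, one for the large
eigenvalues and one for the small ones, and the structured global backward
error analysis of block Kronecker pencils does not apply. We show that one
pencil suffices. For an $n\times n$ polynomial of even degree $k$, scaled to
norm one and with nonsingular leading coefficient $A_k$, we build a
block-symmetric strong linearization from the singular vectors of $A_k$ and
the square roots of its singular values. It amplifies normwise condition
numbers and, with an explicit eigenvector recovery rule, normwise eigenpair
backward errors by at most $55k^2$, regardless of the eigenvalue, of $n$, and
of the conditioning of $A_k$. We then prove a global result that needs no
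nonsingularity or regularity assumption. Given a Hermitian or symmetric
polynomial of even degree and norm one, and a tolerance $\eps$ below a
threshold depending only on $k$, we construct a pencil of size $kn$ with the
same structure, depending on $\eps$, all of whose structured
$\eps$-perturbations are strong linearizations of structured polynomials
within $O(\eps k^3\log k)$ of the given one. The same holds for
skew-symmetric and alternating polynomials and, with other constants depending
only on $k$, for palindromic ones. The exceptions are the $T$-skew-symmetric,
$T$-odd and $T$-anti-palindromic classes of odd size, for which the statement
is false. Finally, we show that in even degree no Hermitian linearization
given by a rational formula in the coefficients is uniformly well conditioned.
\end{abstract}

\section{Introduction}

The eigenvalues of a matrix polynomial
\begin{equation}\label{eq:P}
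P(\lambda)=\sum_{i=0}^k A_i\lambda^i,\qquad A_0,\dots,A_k\in\F^{n\times n},
\qquad \F\in\{\R,\C\},
\end{equation}
are usually computed from a \emph{linearization}, a $kn\times kn$ pencil with
the same spectral data. Three things are asked of this pencil. It should
inherit the symmetry of $P(\lambda)$. It should not spoil the condition number
of any eigenvalue or the backward error of any eigenpair. And it should be
\emph{globally} stable: every nearby pencil with the same symmetry should
linearize a nearby polynomial with that symmetry.

The classical block-symmetric linearizations, those in the space
$\mathbb{DL}(P)$, meet the second requirement only in part. The analyses in
\cite{HLT,HMT} lead to one pencil for the eigenvalues outside the unit disk
and to another for those inside it. Bueno, Martin, P\'erez, Song and Viviano
\cite[Section 1]{BMPSV} asked whether one block-symmetric linearization can
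serve for eigenvalues of every modulus. To approach this question they sorted
the block-symmetric Fiedler-like pencils into four families, each generated by
a sparse ``skeleton'', and proposed the skeletons as the best candidates.

When $k$ is odd the matter is settled. The block-tridiagonal pencil
$\mathcal T_P(\lambda)$ of Antoniou and Vologiannidis \cite{AV}, which is a
permutation of the first skeleton, behaves well for all eigenvalues of a well
scaled polynomial \cite{BDFM}. Dopico, P\'erez and Van Dooren \cite{DPV}
proved its structured global stability, together with that of its palindromic
and alternating relatives.

Much less is known when $k$ is even, although this case contains the quadratic
problems. Bueno, P\'erez and Rogers \cite{BPR} improve on $\mathbb{DL}(P)$,
but again with two pencils. Even degrees are excluded from \cite{DPV} because
of an algebraic obstruction: some structured polynomials of even degree have
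no structured strong linearization of size $kn$ \cite[Section 7]{DDM}. The
obstruction can be avoided by assuming that $A_k$ is nonsingular
\cite{AV,FPS}, but the resulting pencils deteriorate as $A_k$ approaches a
singular matrix. It can be avoided by adding a zero leading coefficient, at
the price of $n$ spurious eigenvalues. It is also avoided by the strongly
minimal linearizations of \cite{DQV}, whose size depends on rank decisions and
which in general are not strong linearizations.

In this paper we treat the even degree case with a pencil $\cS_P(\lambda)$
that lies halfway between two pencils considered in \cite{BMPSV}. The
even-degree version of $\mathcal T_P(\lambda)$ has the border
$[\,-A_k^{-1}\ \ \lambda I_n\,]$, and the fourth skeleton
$\mathcal E_2^P(\lambda)$ has the border $[\,-A_k\ \ \lambda A_k\,]$. If
$A_k=U\Sigma V^*$ is a singular value decomposition (SVD), we use instead
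$[\,-UV^*\ \ \lambda U\Sigma^{1/2}V^*\,]$. We obtain three results. In all of
them $P(\lambda)$ is scaled so that $\max_i\|A_i\|=1$, and errors are measured
relative to this norm.
\begin{itemize}
\item[(i)] If $A_k$ is nonsingular, however ill conditioned, then
$\cS_P(\lambda)$ amplifies condition numbers and eigenpair backward errors by
at most $55k^2$ (Theorem \ref{thm:local}). A small change of variable extends
this to every regular polynomial (Corollary \ref{cor:regular}). This answers
the question in \cite{BMPSV} for even degree.
\item[(ii)] If the singular values of $A_k$ below $64\eps$ are first raised to
that level, the pencil is globally stable under structured perturbations of
norm $\eps\le\eps_k$, where $\eps_k$ depends only on $k$ (Theorem
\ref{thm:global}). The polynomial may be singular. This is an even-degree
counterpart of the main theorem of \cite{DPV}, with no spurious eigenvalues
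and with constants independent of $n$. It covers all the classical structures
except three classes of odd size, where no such result can hold (Corollary
\ref{cor:pal} and Proposition \ref{prop:exc}).
\item[(iii)] No Hermitian linearization whose entries are rational functions
of the entries of $P(\lambda)$ satisfies a conditioning bound as in (i), with
any constant, for any even $k$ and any $n$ (Theorem \ref{thm:nogo}). Hence the
answer could not have been a fixed member of $\mathbb{DL}(P)$ or of the
Fiedler-like families.
\end{itemize}

Algebraically, $\cS_P(\lambda)$ is only a block-diagonal scaling of known
pencils, and square roots of positive definite mass matrices have long been
used in vibration analysis \cite{Ves}. What is new, to our knowledge, is that
this scaling removes the conditioning of $A_k$ from the error bounds. The
proof of (ii) follows the strategy of \cite{DLPV,DPV,VDD}, in which the
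block-structure of a perturbed pencil is restored through Sylvester equations
and a fixed point argument. In even degree one of the equations is arbitrarily
ill conditioned. We show that the large part of its solution enters the
polynomial, to first order, only through a product that is controlled by the
matrix arithmetic-geometric mean inequality \cite{BD}.

Section \ref{sec:not} collects notation, and Section \ref{sec:pencil}
introduces the pencil. Results (i), (ii) and (iii) are presented in Sections
\ref{sec:local}, \ref{sec:global} and \ref{sec:nogo}, respectively. The proof
of the perturbation theorem behind (ii) is more technical than the others and
is given in the Appendix.

\section{Notation and background}\label{sec:not}

We write $a:b$ for the list $a,a+1,\dots,b$, and $\|\cdot\|$ for the Euclidean
and spectral norms. For $P(\lambda)$ as in \eqref{eq:P} we set
\[
\|P\|:=\max_{i=0:k}\|A_i\|,\qquad \rev P(\lambda):=\lambda^kP(1/\lambda),
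\qquad \omega_k(\delta):=\sum_{i=0}^k|\delta|^i .
\]
The number $k$ is the \emph{grade} of $P(\lambda)$, and it is the degree if
$A_k\ne0$. Pencils have grade $1$. The polynomial is \emph{regular} if
$\det P(\lambda)\not\equiv0$.

A $kn\times kn$ pencil $L(\lambda)$ is a \emph{linearization} of $P(\lambda)$
if it is unimodularly equivalent to $I_{(k-1)n}\oplus P(\lambda)$. It is
\emph{strong} if $\rev L(\lambda)$ is also a linearization of
$\rev P(\lambda)$. For regular polynomials and pencils, this means that they
have the same finite and infinite elementary divisors
\cite[Theorem 4.1]{DDM}. If $ad\neq bc$, the \emph{M\"obius transformation}
$P(\lambda)\mapsto(c\lambda+d)^kP\big(\frac{a\lambda+b}{c\lambda+d}\big)$,
applied to a polynomial and (with $k=1$) to a strong linearization of it,
yields again a polynomial and a strong linearization of it \cite{MMMM}.

The normwise \emph{backward error} of a pair $(\delta,x)$ with $x\ne0$, and
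the \emph{condition number} of a simple eigenvalue $\delta$ with right and
left eigenvectors $x$ and $y$, are
\begin{equation}\label{eq:eta}
\eta_P(\delta,x)=\frac{\|P(\delta)x\|}{\|P\|\,\omega_k(\delta)\|x\|},\qquad
\kappa_P(\delta)=\frac{\|P\|\,\omega_k(\delta)\|x\|\|y\|}
{(1+|\delta|^2)\,|y^*P'(\delta)x|}.
\end{equation}
These are the formulas of \cite{Tis} with all weights equal to $\|P\|$ and
with eigenvalue errors measured in the chordal metric. The choice of metric
does not affect the ratio $\kappa_L(\delta)/\kappa_P(\delta)$. The weights
$\|A_i\|$, used in \cite{BDFM,HLT,HMT}, give equivalent quantities when the
coefficients have comparable norms. Note that $\eta_P\le1$. Both quantities
are unchanged when $(P,\delta)$ is replaced by $(\rev P,1/\delta)$, and this
defines them at $\delta=\infty$. We will also use that the residue of
$P(\lambda)^{-1}$ at a finite simple eigenvalue is $xy^*/(y^*P'(\delta)x)$.

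\begin{definition}
Let $\star\in\{T,*\}$, with $\star=T$ if $\F=\R$, let $\nu,\chi\in\{1,-1\}$,
and put $P^\star(\lambda):=\sum_iA_i^\star\lambda^i$. We say that $P(\lambda)$
has the \emph{structure} $(\star,\nu,\chi)$ if
$P^\star(\nu\lambda)=\chi P(\lambda)$, and that it is
\emph{$(\star,\chi)$-palindromic} if $P^\star(\lambda)=\chi\rev P(\lambda)$.
In both situations, the \emph{exceptional case} is that in which $\star=T$,
$\chi=-1$ and $n$ is odd.
\end{definition}

The value $\nu=1$ gives the (skew-)symmetric and (skew-)Hermitian polynomials,
and $\nu=-1$ gives the alternating ones, called $\star$-even and $\star$-odd.
The real eigenvalues of a Hermitian polynomial carry a \emph{sign
characteristic}. It is unchanged by a congruence
$V^*(\lambda)P(\lambda)V(\lambda)$ with $V(\lambda)$ unimodular, and by adding
a constant nonsingular Hermitian direct summand \cite{GLR,MNTX}.

From now on $k=2m$ is even. We use the following matrices with $n\times n$
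blocks:
\begin{gather*}
J_0:=[\,I_{m-1}\ \ 0\,]\otimes I_n,\qquad
J_1:=[\,0\ \ I_{m-1}\,]\otimes I_n,\qquad K(\lambda):=\lambda J_1-J_0,\\
\Lambda(\lambda):=[\,\lambda^{m-1}\ \cdots\ \lambda\ \ 1\,]\otimes I_n,\qquad
E:=e_1\otimes I_n\in\F^{mn\times n},\\
M(\lambda):=\diag(M_1(\lambda),\dots,M_m(\lambda)),\qquad
M_j(\lambda):=\lambda A_{k-2j+1}+A_{k-2j}.
\end{gather*}
Thus $K(\lambda)$ has size $(m-1)n\times mn$ and
$K(\lambda)\Lambda(\lambda)^T=0$. For $k=2$ it is empty. We often omit the
argument $\lambda$.

\section{The square root pencil}\label{sec:pencil}

Suppose that $A_k=U\Sigma V^*$ is nonsingular, and define
\[
H:=V\Sigma^{1/2}V^*,\qquad W:=UV^*,\qquad S:=U\Sigma^{1/2}V^* .
\]
Then $H=(A_k^*A_k)^{1/4}$, $W$ is unitary, $S=WH$, and
$A_k=WH^2=SW^{-1}S$. In particular, these matrices do not depend on the choice
of the SVD. It follows that they are real if $A_k$ is real, and that
\begin{equation}\label{eq:inherit}
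A_k^\star=\chi A_k\quad\Longrightarrow\quad W^\star=\chi W,\quad
S^\star=\chi S .
\end{equation}

\begin{definition}
Let $P(\lambda)$ have even degree $k$, norm $\|P\|=1$, and nonsingular leading
coefficient. Its \emph{square root pencil} is the $kn\times kn$ pencil
\begin{equation}\label{eq:S}
\cS_P(\lambda):=\begin{bmatrix}
-W&\lambda SE^T&0\\ \lambda ES&M(\lambda)&K(\lambda)^T\\ 0&K(\lambda)&0
\end{bmatrix}.
\end{equation}
\end{definition}

\begin{example}
For $k=2$ and $k=4$ the pencil is, respectively,
\[
\begin{bmatrix}-W&\lambda S\\ \lambda S&\lambda A_1+A_0\end{bmatrix}
\qquad\text{and}\qquad
\left[\begin{array}{c|cc|c}
-W&\lambda S&0&0\\ \hline
\lambda S&\lambda A_3+A_2&0&-I_n\\
0&0&\lambda A_1+A_0&\lambda I_n\\ \hline
0&-I_n&\lambda I_n&0\end{array}\right].
\]
\end{example}

The next lemma is a bordered form of the basic property of block Kronecker
pencils \cite{DLPV}.

\begin{lemma}\label{lem:lin}
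Let $\wt W$ be a constant nonsingular matrix, let $B,C,\wt M$ be pencils, and,
with the partition in \eqref{eq:S}, put
\[
\wt L:=\begin{bmatrix}-\wt W&B&0\\ C&\wt M&K^T\\0&K&0\end{bmatrix},\qquad
\wt Q:=\wt M+C\wt W^{-1}B,\qquad \wt P:=\Lambda\wt Q\Lambda^T .
\]
If the coefficient of $\lambda^k$ in $\wt P$ is nonsingular, then $\wt L$ is a
strong linearization of $\wt P$. If, moreover, $\wt L$ is Hermitian, then so
is $\wt P$, and they have the same sign characteristic.
\end{lemma}

\begin{proof}
Elimination with the constant pivot $-\wt W$ is unimodular and gives
$(-\wt W)\oplus\left[\begin{smallmatrix}\wt Q&K^T\\K&0\end{smallmatrix}\right]$.
The matrix
$\left[\begin{smallmatrix}K\\ e_m^T\otimes I_n\end{smallmatrix}\right]$ is
unimodular. Its inverse $G(\lambda)$ satisfies $KG=[\,I\ \ 0\,]$ and has last
block-column $\Lambda^T$. Multiplying the second summand by $G^T\oplus I$ on
the left and by $G\oplus I$ on the right, we get
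\[
\begin{bmatrix}Q_{11}&Q_{12}&I\\Q_{21}&\wt P&0\\I&0&0\end{bmatrix}.
\]
The identity blocks remove $Q_{12}$, $Q_{21}$ and, half from each side,
$Q_{11}$. So $\wt L$ is unimodularly equivalent to the direct sum of $\wt P$
and a constant nonsingular matrix. Then $\det\wt L$ has degree $kn$, neither
$\wt L$ nor $\wt P$ has infinite eigenvalues, and the linearization is strong.
If $\wt L$ is Hermitian, all these steps are congruences.
\end{proof}

To handle all the structures at once, we associate with $(\star,\nu,\chi)$ the
sign matrix
\[
\Theta:=\diag\big(\nu^m;\ \nu^{m-1},\dots,\nu,1;\
\chi\nu^{m-1},\dots,\chi\nu\big)\otimes I_n ,
\]
partitioned as in \eqref{eq:S}. For symmetric and Hermitian polynomials
$\Theta=I$, and we also set $\Theta=I$ when no structure is considered.

\begin{theorem}\label{thm:basic}
The pencil $\cS_P$ is a block-symmetric strong linearization of $P$, and
$1\le\|\cS_P\|<5/3$. If $P$ has the structure $(\star,\nu,\chi)$, then so does
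$\Theta\cS_P$.
\end{theorem}

\begin{proof}
The $(i,j)$ and $(j,i)$ blocks of size $n\times n$ coincide, which is the
meaning of block-symmetry. Lemma \ref{lem:lin} applies because
$\Lambda(M+\lambda^2EA_kE^T)\Lambda^T=P$. Up to a permutation, each
coefficient of $\cS_P$ is a direct sum of contractions and of matrices
$\left[\begin{smallmatrix}A&B\\B&0\end{smallmatrix}\right]$ with
$\|A\|,\|B\|\le1$. Hence $1=\|W\|\le\|\cS_P\|\le(1+\sqrt5)/2$. The last claim
is checked block by block from \eqref{eq:inherit} and
$M_j^\star(\nu\lambda)=\chi M_j(\lambda)$.
\end{proof}

The following example shows that no other power of $\Sigma$ would work.

\begin{example}
Let $p(\lambda)=a\lambda^2+\lambda$ with $0<a<1$, and let
\[
L_t(\lambda)=\begin{bmatrix}-a^{2t-1}&\lambda a^t\\
\lambda a^t&\lambda\end{bmatrix}.
\]
The values $t=0,\frac12,1$ give $\mathcal T_p$, $\cS_p$ and $\mathcal E_2^p$.
For $\delta\in\{0,-1/a\}$, the eigenvector $z=[\,\delta a^{1-t}\ \ 1\,]^T$
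satisfies $z^TL_t'z=p'(\delta)$, so
\[
\frac{\kappa_{L_t}(\delta)}{\kappa_p(\delta)}
=\|L_t\|\frac{\omega_1(\delta)}{\omega_2(\delta)}\big(1+\delta^2a^{2-2t}\big).
\]
This is at least $a^{2t-1}$ at $\delta=0$ and at least $a^{1-2t}/2$ at
$\delta=-1/a$. Unless $t=1/2$, one of the two ratios is unbounded as $a\to0$.
\end{example}

\section{Conditioning and backward error of the square root pencil}
\label{sec:local}

We partition a vector $z\in\C^{kn}$, conformably with \eqref{eq:S}, into the
blocks $u;\ v_1,\dots,v_m;\ w_1,\dots,w_{m-1}$ of length $n$.

\begin{definition}\label{def:rec}
Let $x_0$ be a unit right singular vector of $A_k$ for its smallest singular
value. Given $\delta\in\C\cup\{\infty\}$ and $z\neq0$, put
\begin{equation}\label{eq:x1}
x_1:=\begin{cases}
v_m,&|\delta|\le1,\\[2pt]
(|\mu|I_n+H^2)^{-1}\Big(\dfrac{\overline\mu}{|\mu|}\,v_1+Hu\Big),
&1<|\delta|<\infty,\quad\mu=1/\delta,\\[2pt]
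0,&\delta=\infty.
\end{cases}
\end{equation}
The \emph{vector recovered from $(\delta,z)$} is a nonzero
$x\in\{x_0,x_1\}$ for which $\eta_P(\delta,x)$ is smallest.
\end{definition}

Since the SVD of $A_k$ is already available, the recovery costs $O(kn^2)$
operations. We can now state our first main result.

\begin{theorem}\label{thm:local}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial of even degree $k$ with
$\|P\|=1$ and $A_k$ nonsingular.
\begin{itemize}
\item[\rm(a)] For all $\delta\in\C\cup\{\infty\}$ and $z\ne0$, the vector $x$
recovered from $(\delta,z)$ satisfies
\[
\eta_P(\delta,x)\le55k^2\,\eta_{\cS_P}(\delta,z).
\]
\item[\rm(b)] Every simple eigenvalue $\delta$ satisfies
$\kappa_{\cS_P}(\delta)\le55k^2\,\kappa_P(\delta)$.
\end{itemize}
\end{theorem}

The large eigenvalues are the difficult ones. They are handled by the next
lemma, in which the square root enters through the inequality
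$\|Hx\|^2\le\|A_kx\|\|x\|$.

\begin{lemma}\label{lem:core}
Let $P$ be as in Theorem \ref{thm:local}. Let $|\mu|\le1$, $\omega\ge1$,
$e\ge0$, and let $D$ be an $n\times n$ matrix with $\|D\|\le\omega$. Suppose
that $u,v\in\C^n$ satisfy
\[
N:=\max\{\|u\|/\sqrt\omega,\ \|v\|\}>0,\qquad
\|Hv-\mu u\|\le eN,\qquad \|Su+Dv\|\le e\omega N .
\]
\begin{itemize}
\item[\rm(a)] If $|\mu|>4e$, then
$x:=(|\mu|I+H^2)^{-1}(\overline\mu v/|\mu|+Hu)$ is nonzero and
$\|(A_k+\mu D)x\|\le4e\omega\|x\|$.
\item[\rm(b)] If $|\mu|\le4e$, then $\|(A_k+\mu D)x_0\|\le10e\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $a=|\mu|$ and $t=Hv-\mu u$.

(a) The matrix $G=(aI+H^2)^{-1}$ commutes with $H$, and $\|G\|\le1/a$ and
$\|GH\|\le1/(2\sqrt a)$. Direct computation gives
\begin{equation}\label{eq:two}
Hx=u+(\overline\mu/a)\,Gt,\qquad \mu x=v-GHt .
\end{equation}
Since $A_k=SH$ and $S=WH$, it follows that
$(A_k+\mu D)x=Su+Dv+\big((\overline\mu/a)W-D\big)GHt$. Therefore
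\begin{equation}\label{eq:q}
q:=\|(A_k+\mu D)x\|\le e\omega N+\frac{(1+\omega)eN}{2\sqrt a}
\le\frac{2e\omega N}{\sqrt a}\le\frac{\sqrt a\,\omega N}{2}.
\end{equation}
We claim that $\xi:=\sqrt a\,\|x\|/N\ge1/2$. If $N=\|v\|$, the second identity
in \eqref{eq:two} gives $a\|x\|\ge N-eN/(2\sqrt a)\ge7N/8$, and so
$\xi\ge7/8$. Otherwise $\|u\|=\sqrt\omega N$, and the first identity gives
$\|Hx\|\ge\sqrt\omega N-eN/a\ge\frac34\sqrt\omega N$. Then
\[
\tfrac9{16}\,\omega N^2\le\|Hx\|^2\le\|A_kx\|\|x\|
\le(q+a\omega\|x\|)\|x\|\le\omega N^2(\xi/2+\xi^2),
\]
which forces $\xi\ge1/2$. By \eqref{eq:q},
$q/\|x\|\le2e\omega/\xi\le4e\omega$.

(b) Let $h\le1$ be the smallest eigenvalue of $H$, so that $\|A_kx_0\|=h^2$.
We have
\[
h\|v\|\le\|Hv\|\le eN+a\|u\|\le5e\sqrt\omega N .
\]
If $N=\|v\|$, then $h^2\le h\le5e\omega$. Otherwise
\[
h^2\sqrt\omega N=h^2\|u\|\le h\|Su\|\le h\omega\|v\|+he\omega N
\le6e\omega\sqrt\omega N .
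\]
In both cases $h^2\le6e\omega$, and so
$\|(A_k+\mu D)x_0\|\le h^2+a\omega\le10e\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
(a) If $|\delta|\le1$, let $r=\cS_P(\delta)z$ and $\omega=\omega_k(\delta)$.
Otherwise let $\mu=1/\delta$, $r=\rev\cS_P(\mu)z$ and $\omega=\omega_k(\mu)$.
In both cases $1\le\omega\le k+1$. Denote the blocks of $r$ by
$r_0;\ r_1,\dots,r_m;\ \rho_1,\dots,\rho_{m-1}$, let $b\le\sqrt k\|r\|$ be the
sum of their norms, and put
\[
b':=\sum_i\|\rho_i\|,\qquad \varrho:=(k+1)b,\qquad
\theta:=5k^2\eta_{\cS_P}(\delta,z),\qquad w_0:=Su,\qquad w_m:=0 .
\]
By Theorem \ref{thm:basic},
$\|r\|\le\frac{10}3\eta_{\cS_P}(\delta,z)\|z\|$. Since $k+1\le3k/2$, we get
\begin{equation}\label{eq:rho}
\varrho\le\theta\|z\|/\sqrt k .
\end{equation}
We will find $N\ge0$ such that
\begin{equation}\label{eq:goal}
\|z\|\le\sqrt k\,(\omega N+\varrho),\qquad\text{and}\qquad
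\eta_P(\delta,x)\le\frac{10\varrho}{\omega N}\quad\text{if }N>0 .
\end{equation}
This suffices. If $\theta\ge1/11$, then $\eta_P(\delta,x)\le1\le11\theta$. If
$\theta<1/11$, then \eqref{eq:rho} and \eqref{eq:goal} give
$\omega N\ge(1-\theta)\|z\|/\sqrt k>0$, and so
$\eta_P(\delta,x)\le10\theta/(1-\theta)\le11\theta$.

Case I: $|\delta|\le1$. For $j=1:m$ and $i=1:m-1$ we have
\[
r_0=-Wu+\delta Sv_1,\qquad r_j=\delta w_{j-1}+M_j(\delta)v_j-w_j,\qquad
\rho_i=-v_i+\delta v_{i+1}.
\]
Let $N=\|v_m\|$, and define
\[
\wh v_j=\delta^{m-j}v_m,\qquad \wh u=\delta^mHv_m,\qquad
\wh w_j=\delta^{m-j}\sum_{i=k-2j}^k\delta^{\,i-k+2j}A_iv_m .
\]
These vectors have norm at most $\omega N$. They satisfy $\wh w_0=S\wh u$,
$\wh w_j=\delta\wh w_{j-1}+M_j(\delta)\wh v_j$, and $\wh w_m=P(\delta)v_m$.
Comparing the recurrences, we obtain in turn $\|v_j-\wh v_j\|\le b'$,
$\|u-\wh u\|\le b'+\|r_0\|$, and
\[
\|w_j-\wh w_j\|\le(2j+1)b'+\|r_0\|+\dots+\|r_j\|\le\varrho,\qquad j=0:m .
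\]
So every block of $z$ has norm at most $\omega N+\varrho$, and $j=m$ gives
$\|P(\delta)v_m\|\le\varrho$. This proves \eqref{eq:goal}.

Case II: $|\delta|>1$, including $\delta=\infty$. Now
\[
r_0=W(Hv_1-\mu u),\qquad r_j=w_{j-1}+\rev M_j(\mu)v_j-\mu w_j,\qquad
\rho_i=-\mu v_i+v_{i+1}.
\]
Let $N=\max\{\|u\|/\sqrt\omega,\|v_1\|\}$, and define
\[
\wh v_j=\mu^{j-1}v_1,\qquad
\wh w_j=-\mu^j\sum_{i=0}^{k-2j-1}\mu^{k-2j-1-i}A_iv_1,\qquad
D=\sum_{i=0}^{k-1}\mu^{k-1-i}A_i .
\]
Then $\rev P(\mu)=A_k+\mu D$ and $\|D\|\le\omega$. The vectors $u$, $\wh v_j$
and $\wh w_j$ have norm at most $\omega N$. Moreover, $\wh w_m=0$,
$\wh w_{j-1}=\mu\wh w_j-\rev M_j(\mu)\wh v_j$, and $\wh w_0=-Dv_1$. As before,
$\|v_j-\wh v_j\|\le b'$ and
\[
\|w_j-\wh w_j\|\le2(m-j)b'+\|r_{j+1}\|+\dots+\|r_m\|\le\varrho,\qquad j=0:m .
\]
This gives the first part of \eqref{eq:goal}, and $j=0$ gives
$\|Su+Dv_1\|\le\varrho$. Also $\|Hv_1-\mu u\|=\|r_0\|\le\varrho/\omega$. The
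second part of \eqref{eq:goal} now follows from Lemma \ref{lem:core} with
$v=v_1$ and $e=\varrho/(\omega N)$.

(b) Minimizing over $z$ in (a), we obtain for every $\zeta\in\C$
\begin{equation}\label{eq:pseudo}
\frac{\sigma_{\min}(P(\zeta))}{\|P\|\,\omega_k(\zeta)}\le55k^2\,
\frac{\sigma_{\min}(\cS_P(\zeta))}{\|\cS_P\|\,\omega_1(\zeta)} .
\end{equation}
Multiply by $(1+|\delta|^2)/|\zeta-\delta|$ and let $\zeta\to\delta$. By the
residue formula in Section \ref{sec:not}, the two sides tend to
$1/\kappa_P(\delta)$ and $55k^2/\kappa_{\cS_P}(\delta)$.
\end{proof}

Since the bounds do not involve the conditioning of $A_k$, an arbitrarily
small change of variable removes the nonsingularity assumption.

\begin{corollary}\label{cor:regular}
Every regular matrix polynomial $P$ of even degree $k$ has a block-symmetric
strong linearization $L$, symmetric (resp.\ Hermitian) when $P$ is, with the
following properties. From each pair $(\delta,z)$ one recovers a vector $x$
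with $\eta_P(\delta,x)\le56k^2\eta_L(\delta,z)$, and
$\kappa_L(\delta)\le56k^2\kappa_P(\delta)$ for every simple eigenvalue, finite
or infinite.
\end{corollary}

\begin{proof}
For small real $t\neq0$, the polynomial
$P_t(\lambda)=(1+t\lambda)^kP(\lambda/(1+t\lambda))$ has the nonsingular
leading coefficient $t^kP(1/t)$. Let $\cS_t$ be the square root pencil of
$P_t/\|P_t\|$. Then $L(\lambda)=(1-t\lambda)\cS_t(\lambda/(1-t\lambda))$ is a
strong linearization of $P$ with the required symmetries. Let
$\delta_t=\delta/(1-t\delta)$, and recover $x$ from $(\delta_t,z)$ for
$\cS_t$. In homogeneous coordinates the weight
$\sum_i|\alpha|^i|\beta|^{k-i}$ is continuous and positive on the unit sphere
of $\C^2$, and the change of variable tends to the identity. Hence
$\eta_P(\delta,x)$ and $\eta_L(\delta,z)$ differ from $\eta_{P_t}(\delta_t,x)$
and $\eta_{\cS_t}(\delta_t,z)$ by factors that tend to $1$ uniformly in
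$\delta$ as $t\to0$. This proves the first bound for small $t$. The second
follows from it as in Theorem \ref{thm:local}(b), using reversals if
$\delta=\infty$.
\end{proof}

\section{Structured global backward stability}\label{sec:global}

Theorem \ref{thm:local} provides a different perturbation of $P$ for each
eigenpair. We now look for one perturbation, with the structure of $P$, that
accounts for the whole spectrum. We put
\[
\eps_k:=(384\,k^2\log_2k)^{-2}.
\]

\subsection{Polynomials with nonsingular leading coefficient}

In the next theorem the smallest singular value of $A_k$ limits the size of
the admissible perturbations, but it does not appear in the error bound. The
proof is in the Appendix.

\begin{theorem}\label{thm:radius}
Let $P$ be an $n\times n$ matrix polynomial over $\F$ of even degree $k$ with
$\|P\|=1$ and $\sigma:=\sigma_{\min}(A_k)>0$. Let $\wt L$ be a pencil over
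$\F$ such that
\[
\|\wt L-\Theta\cS_P\|\le\eps\le\min\{\sigma/64,\ \eps_k\}.
\]
Then $\wt L$ is a strong linearization of a polynomial $\wt P$ over $\F$, of
degree $k$ and with nonsingular leading coefficient, such that
\[
\|\wt P-P\|\le540\,k^3(\log_2k)\,\eps .
\]
If $P$ and $\wt L$ have the structure $(\star,\nu,\chi)$, then $\wt P$ can be
chosen with that structure and, in the Hermitian case, with the sign
characteristic of $\wt L$.
\end{theorem}

The restriction $\eps\le\sigma/64$ cannot be relaxed to $\eps\le2\sigma$.

\begin{example}
Let $P(\lambda)=\lambda^2\diag(\sigma,-\sigma)+\lambda I_2$ with
$0<\sigma\le1/4$. Add
$\lambda\sigma\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$,
which has norm $2\sigma$, to the $(1,1)$ block of $\cS_P$. The new Hermitian
pencil has determinant $-\lambda^2(1+\sigma^2\lambda^2)$, so it has nonreal
eigenvalues. On the other hand, let $\wt P$ be a Hermitian quadratic with
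$\|\wt P-P\|<1/4$. Then $\wt P(1)$ is positive definite and $\wt P(-1)$ is
negative definite. For $x\ne0$, the real polynomial $x^*\wt P(\lambda)x$
changes sign and has degree at most $2$, so it has no nonreal root. Hence
$\wt P$ has no nonreal eigenvalue.
\end{example}

\subsection{Arbitrary polynomials}

The admissible radius in Theorem \ref{thm:radius} is \emph{linear} in
$\sigma$. Its hypothesis can therefore be enforced by a change in $A_k$ of the
same order as the errors that are being analyzed.

\begin{definition}
Let $0<\tau\le1$. A \emph{$\tau$-lifting} of $P$ is a polynomial obtained by
replacing, in an SVD of $A_k$, each singular value $\sigma_i$ by
$\max\{\sigma_i,\tau\}$.
\end{definition}

\begin{remark}\label{rem:lift}
Outside the exceptional case, a polynomial of even grade with structure
$(\star,\nu,\chi)$ has a $\tau$-lifting with the same structure. Indeed,
$A_k^\star=\chi A_k$, and the spectral, Takagi, Youla or real Schur
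factorization \cite{HJ} gives $A_k=U(\bigoplus_i\sigma_iB_i)U^\star$. Here $U$
is unitary over $\F$, and each $B_i=\chi B_i^\star$ is a unitary block of size
$1$ or $2$. It suffices to replace each $\sigma_i$ by $\max\{\sigma_i,\tau\}$.
We always choose the lifting in this way.
\end{remark}

This leads to our second main result.

\begin{theorem}\label{thm:global}
Let $P$ be an $n\times n$ matrix polynomial over $\F$ of even grade $k$,
regular or singular, with $\|P\|=1$. Assume that $P$ has the structure
$(\star,\nu,\chi)$ and that we are not in the exceptional case. Let
$0<\eps\le\eps_k$, let $\wh P$ be a $64\eps$-lifting of $P$, and put
$L_\eps:=\Theta\cS_{\wh P}$. Then $L_\eps$ is a $kn\times kn$ pencil with the
same structure, $1\le\|L_\eps\|<5/3$, and the following statements hold.
\begin{itemize}
\item[\rm(a)] Every pencil $\wt L$ over $\F$ with this structure and
$\|\wt L-L_\eps\|\le\eps$ is a strong linearization of a polynomial $\wt P$
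over $\F$ of degree $k$, with this structure, such that
\[
\|\wt P-P\|\le550\,k^3(\log_2k)\,\eps .
\]
In the Hermitian case, $\wt L$ and $\wt P$ have the same sign characteristic.
\item[\rm(b)] For every pair $(\delta,z)$, the vector $x$ recovered for
$\wh P$ satisfies
$\eta_P(\delta,x)\le55k^2\eta_{L_\eps}(\delta,z)+64\eps$.
\end{itemize}
The theorem also holds for arbitrary square $P$ of even grade and norm one if
all mention of structure is omitted.
\end{theorem}

\begin{proof}
We have $\|\wh P\|=1$ and $\|\wh P-P\|\le64\eps$, and the singular values of
the leading coefficient of $\wh P$ are at least $64\eps$. Apply Theorems
\ref{thm:basic}, \ref{thm:radius} and \ref{thm:local} to $\wh P$. For (a), use
$64\le10k^3\log_2k$. For (b), use $\eta_P\le\eta_{\wh P}+64\eps$ and the fact
that $\Theta$ is unitary.
\end{proof}

\begin{remark}
There is no conflict with the obstruction in \cite{DDM}, because $L_\eps$ is a
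strong linearization of $\wh P$ and not necessarily of $P$. Theorem
\ref{thm:global} shows that this obstruction has no effect on normwise
backward errors. If an algorithm computes the eigenstructure of $L_\eps$ with
structured backward error at most $\eps$, then its output is the
eigenstructure of a structured polynomial within $O(\eps k^3\log k)$ of $P$.
\end{remark}

\begin{corollary}\label{cor:pal}
For each even $k$ there are constants $c_k,C_k>0$ with the following property.
Let $P$ be $(\star,\chi)$-palindromic of grade $k$ and norm one, not in the
exceptional case, and let $0<\eps\le c_k$. Then there is a
$(\star,\chi)$-palindromic $kn\times kn$ pencil $L_\eps$ with
$\|L_\eps\|\le C_k$ such that every $(\star,\chi)$-palindromic pencil within
$\eps$ of $L_\eps$ is a strong linearization of a $(\star,\chi)$-palindromic
polynomial of grade $k$ within $C_k\eps$ of $P$.
\end{corollary}

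\begin{proof}
For each grade $g$, the Cayley transformation
$\mathcal C_gP(\lambda)=(1-\lambda)^gP\big(\frac{1+\lambda}{1-\lambda}\big)$
maps the $(\star,\chi)$-palindromic polynomials bijectively onto those with
structure $(\star,-1,\chi)$. It acts on the coefficients through an invertible
scalar matrix, so the norms of $\mathcal C_g$ and $\mathcal C_g^{-1}$ are
bounded in terms of $g$ alone, and the norm of $\mathcal C_1$ is at most $2$.
Apply Theorem \ref{thm:global} to $\mathcal C_kP/\|\mathcal C_kP\|$ with
tolerance $2\eps$, transform back, and undo the scaling of the polynomial.
Strong linearizations are preserved, as recalled in Section \ref{sec:not}.
\end{proof}

The exceptional case has to be excluded, whatever pencil and constants are
used.

\begin{proposition}\label{prop:exc}
Let $k$ be even, let $n$ be odd, and consider the structure $(T,\nu,-1)$ or
the $(T,-1)$-palindromic structure. Arbitrarily close to any structured
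$kn\times kn$ pencil there is a structured pencil that is not a strong
linearization of any structured $n\times n$ polynomial of grade $k$.
\end{proposition}

\begin{proof}
By the Cayley transformation, it is enough to treat $(T,\nu,-1)$. Since $kn$
is even, there is a nonsingular real skew-symmetric matrix $\Omega$ of that
size. If $L$ is structured, then $\wt L=L+t\Omega$ is structured, and it is
regular for all small $t\ne0$. We have
$\det\wt L(\nu\lambda)=\det\wt L(\lambda)$, whereas every structured
$n\times n$ polynomial satisfies $\det\wt P(\nu\lambda)=-\det\wt P(\lambda)$.
So $\det\wt L$ is not a constant multiple of $\det\wt P$.
\end{proof}

\section{Linearizations given by rational formulas}\label{sec:nogo}

Unlike the Fiedler-like pencils, $\cS_P$ cannot be formed by arithmetic
operations alone. Our third main result shows that this is unavoidable. Let
$\mathbb S$ be the set of real symmetric $n\times n$ polynomials of grade $k$
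and norm one.

\begin{definition}
A \emph{rational Hermitian formula} is a $kn\times kn$ pencil $L_P$ whose
coefficients have entries that are rational functions of the entries of
$A_0,\dots,A_k$, together with a polynomial $g$ in these entries, such that
\begin{itemize}
\item[(i)] the set $\mathcal D=\{P\in\mathbb S:g(P)\neq0\}$ is dense in
$\mathbb S$, and
\item[(ii)] for $P\in\mathcal D$, the pencil $L_P$ is defined and is a
Hermitian strong linearization of $P$.
\end{itemize}
\end{definition}

Examples are $\mathcal T_P$, the pencils in $\mathbb{DL}(P)$ with a fixed
nonzero real ansatz vector, and the Hermitian linearizations in the two
even-degree families of \cite{BMPSV} whose free blocks are constant or depend
rationally on $P$. The polynomial $g$ encodes their generic nonsingularity
conditions.

\begin{theorem}\label{thm:nogo}
Let $k\ge2$ be even and let $n\ge1$. For every rational Hermitian formula,
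\[
\sup\Big\{\frac{\kappa_{L_P}(\delta)}{\kappa_P(\delta)}:\ P\in\mathcal D
\text{ regular},\ \delta\text{ a simple eigenvalue of }P\Big\}=\infty .
\]
\end{theorem}

\begin{proof}
Put $N=kn$ and $\mathcal I=[-\frac34,\frac34]$. Discriminants below are those
of binary forms of degree $N$. The letters $c$ and $C$ denote positive
constants independent of $t$.

Step 1: a path of polynomials. For $t\in\mathcal I$, let
\[
R_t(\lambda)=\diag\Big((t\lambda^2+\lambda+t)(\lambda^{k-2}+\rho_1),\
\tfrac12(\lambda^k+\rho_2),\ \dots,\ \tfrac12(\lambda^k+\rho_n)\Big).
\]
We choose $\rho_j\in(0,\frac14)$ so that the $N-2$ roots of $\det R_t$ that do
not depend on $t$ are distinct. These roots are nonreal and lie in the open
unit disk. The other two lie on the unit circle or in $\R\cup\{\infty\}$. The
path has the following properties.
\begin{itemize}
\item[(a)] For $t=\pm\frac34$, $R_t$ has no eigenvalue in $\R\cup\{\infty\}$,
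and $\det R_t(0)$ has the sign of $t$.
\item[(b)] The function $t\mapsto\disc(\det R_t)$ has only simple zeros in
$\mathcal I$, since it is $1-4t^2$ times a nonvanishing factor. Moreover,
every $R_t$ is regular.
\item[(c)] The norm $\|R_t\|$ is attained only by the coefficient of
$\lambda^{k-1}$, whose largest singular value is simple.
\end{itemize}
These properties persist if a small fixed real symmetric polynomial $G$ is
added to all the $R_t$. By (c), $P_t:=(R_t+G)/\|R_t+G\|$ is then real-analytic
in $t$ near $\mathcal I$, and it satisfies (a) and (b). As $\mathcal D$ is
dense, we may choose $G$ so that $P_{3/4}\in\mathcal D$. By analyticity, for
all but finitely many $t\in\mathcal I$ the polynomial $P_t$ is in $\mathcal D$
and has $N$ distinct finite eigenvalues $\delta_1,\dots,\delta_N$. We call
these values of $t$ \emph{generic}.

Step 2: the formula degenerates on the path. The pencil $L_{P_t}$ is
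meromorphic in $t$. Multiplying it by a finite product of integer powers of
factors $t-t_i$, with $t_i\in\mathcal I$, we obtain an analytic family of
Hermitian pencils $L_t=\lambda X_t+Y_t$ that does not vanish at any
$t\in\mathcal I$. This scaling does not change condition numbers. Since every
$P_t$ is regular, $\det L_t=f(t)\det P_t$ for a continuous real function $f$
on $\mathcal I$.

Suppose that $f$ has no zero. For $t=\pm\frac34$, property (a) shows that the
Hermitian matrix $X_t\sin\phi+Y_t\cos\phi$ is nonsingular for all
$\phi\in[0,\pi]$. So $Y_t$ and $-Y_t$ have the same inertia, and $\det Y_t$
has sign $(-1)^{N/2}$ at both endpoints. But $\det Y_t=f(t)\det P_t(0)$ has
opposite signs at the endpoints, a contradiction. Thus $f(t_0)=0$ for some
$t_0\in\mathcal I$, and $L_{t_0}$ is a nonzero singular pencil.

Step 3: a lower bound for the pencil. Fix $\zeta\in\C$ that is not an
eigenvalue of $P_{t_0}$. Since $L_{t_0}(\zeta)$ is singular,
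$\sigma_{\min}(L_t(\zeta))\le C|t-t_0|$. For generic $t$ near $t_0$, the
$\delta_j$ stay away from $\zeta$ and $\|L_t\|\ge c$. Expanding
$L_t(\lambda)^{-1}$ in partial fractions and using \eqref{eq:eta}, we get
\begin{equation}\label{eq:low}
\frac c{|t-t_0|}\le\|L_t(\zeta)^{-1}\|\le\sum_{j=1}^N
\frac{\kappa_{L_t}(\delta_j)\,(1+|\delta_j|^2)}
{\|L_t\|\,(1+|\delta_j|)\,|\zeta-\delta_j|}
\le C\max_j\kappa_{L_t}(\delta_j).
\end{equation}

Step 4: an upper bound for the polynomial. For generic $t$, write
$\varphi(\lambda)=\det P_t(\lambda)=\alpha\prod_i(\lambda-\delta_i)$, and put
\[
\langle\delta\rangle=(1+|\delta|^2)^{1/2},\qquad
\Gamma=|\alpha|\prod_i\langle\delta_i\rangle,\qquad
d_{ij}=\frac{|\delta_i-\delta_j|}
{\langle\delta_i\rangle\langle\delta_j\rangle}\le1 .
\]
By Jensen's formula, $\Gamma\le2^{N/2}\max_{|\lambda|=1}|\varphi(\lambda)|\le C$.
Also
\[
|\varphi'(\delta_j)|=\Gamma\langle\delta_j\rangle^{N-2}\prod_{i\ne j}d_{ij},
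\qquad |\disc\varphi|^{1/2}=\Gamma^{N-1}\prod_{i<l}d_{il}.
\]
The residue of $P_t^{-1}$ at $\delta_j$ is
$\adj P_t(\delta_j)/\varphi'(\delta_j)$, and
$\|\adj P_t(\delta_j)\|\le C\langle\delta_j\rangle^{N-k}$. Hence, by (b), for
generic $t$ near $t_0$ and all $j$,
\[
\kappa_{P_t}(\delta_j)\le
\frac{C\langle\delta_j\rangle^{N-2}}{|\varphi'(\delta_j)|}
\le\frac{C\,\Gamma^{N-2}}{|\disc\varphi|^{1/2}}\le\frac C{|t-t_0|^{1/2}} .
\]
Together with \eqref{eq:low}, this gives
$\max_j\kappa_{L_t}(\delta_j)/\kappa_{P_t}(\delta_j)\ge c|t-t_0|^{-1/2}$,
which is unbounded as $t\to t_0$.
\end{proof}

\section{Conclusions and future work}

For normwise errors, one block-symmetric linearization is enough for every
regular matrix polynomial of even degree. After the small singular values of
the leading coefficient are raised to the level of the tolerance, the same
construction is globally backward stable in the structured sense, for regular
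and singular polynomials, in every classical class where this is possible. The
cost is one factorization of $A_k$, and Theorem \ref{thm:nogo} shows that no
rational formula can replace it in the Hermitian case.

Our results concern the linearization step and assume that a backward stable
solver is available for the pencil. We have not tried to optimize the powers
of $k$. Two questions seem worth studying. The first is whether a sparse
pivoted factorization of $A_k$ can replace the SVD. The second is whether
$\cS_P$ can be combined with eigenvalue scalings, such as those studied for
companion forms in \cite{Per}, to control the error in each coefficient
relative to its own norm when these norms differ widely.

\appendix
\section{Proof of Theorem \ref{thm:radius}}

Throughout the Appendix, $P$ is as in Theorem \ref{thm:radius}, and
\[
L:=\cS_P,\qquad \ell:=\log_2k,\qquad h:=\sqrt\sigma,\qquad
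\gamma:=24k^2\ell,\qquad \beta:=2\gamma+1/h .
\]
Note that $h=\sigma_{\min}(S)$ and $\gamma\ge96$. We write a pencil as
$R=\lambda R^1+R^0$. All the constructions below are real when the data are
real.

\subsection{Auxiliary results on matrix equations}

The first lemma is where the square root is used. The solutions $Z$ and $Z'$
may be large, but the two products that matter are not.

\begin{lemma}\label{lem:lyap}
For every $n\times n$ matrix $R$ there are matrices $Z,Z'$, depending linearly
on $R$, such that $SZ+Z'S=R$ and
\[
\|ZW^{-1}S\|,\ \|SW^{-1}Z'\|\le\frac{\|R\|}2,\qquad
\|Z\|,\ \|Z'\|\le\frac{\|R\|}{2h}.
\]
\end{lemma}

\begin{proof}
The matrix $G=\int_0^\infty e^{-tH^2}W^*Re^{-tH^2}\,dt$ solves
$H^2G+GH^2=W^*R$. Put $Z=HG$ and $Z'=WGHW^*$. Then $SZ+Z'S=R$, and
\[
ZW^{-1}S=HGH,\qquad SW^{-1}Z'=W(HGH)W^* .
\]
Since $\int_0^\infty\|He^{-tH^2}x\|^2dt=\|x\|^2/2$, the Cauchy--Schwarz
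inequality gives $|y^*HGHx|\le\|R\|\|x\|\|y\|/2$. (This is the
arithmetic-geometric mean inequality of \cite{BD}.) The bounds on $Z$ and $Z'$
follow from $\|H^{-1}\|=1/h$.
\end{proof}

The next equations are of the type solved in \cite{DLPV,DPV} in the Frobenius
norm. We need bounds in the spectral norm.

\begin{lemma}\label{lem:syl}
Let $R$ be a pencil of the appropriate size. Each of the following equations
has a constant solution $(X,Y)$ that depends linearly on $R$ and satisfies the
indicated bound.
\begin{itemize}
\item[\rm(a)] $KX+YK^T=R$, with $\|X\|,\|Y\|\le k\|R\|$.
\item[\rm(b)] $KX+YK=R$, with $\|X\|,\|Y\|\le6k\ell\|R\|$.
\item[\rm(c)] $K^TX+YK^T=R$, with $\|X\|,\|Y\|\le6k\ell\|R\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s=m-1$. If $s=0$, the equations are empty and we take the zero solution.
Otherwise let $J=J_0J_1^T$, which is the block down-shift and satisfies
$J^s=0$. Note that $J_0J_0^T=J_1J_1^T=I$ and $J_1E=0$.

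(a) With $X=J_1^TX'$ and $Y=Y'J_0$, the equation becomes $X'+Y'J=R^1$ and
$JX'+Y'=-R^0$. A solution is
\[
X'=\sum_{j=0}^{s-1}J^j(R^1+R^0J)J^j,\qquad Y'=-R^0-JX' ,
\]
and both matrices have norm at most $(2s+1)\|R\|$.

(b) Put $X=EX''+J_1^T(R^1-YJ_1)$, where $X''$ is a block-row. Then the
coefficients of $\lambda$ agree, and it remains to solve
\[
YJ_0-JYJ_1+J_0EX''=C:=-R^0-JR^1 .
\]
The first block-row of this equation holds if $X''$ is the first block-row of
$C-YJ_0$. The other block-rows say that $Y_{ij}-Y_{i-1,j-1}=C_{ij}$ for
$i=2:s$ and $j=1:m$, where blocks with an index out of range are zero. They
are solved by
\[
Y_{ij}=\sum_{l\ge0}C_{i-l,j-l}\quad(i>j),\qquad
Y_{ij}=-\sum_{l\ge1}C_{i+l,j+l}\quad(i\le j).
\]
Each of these two formulas, taken for all $i,j=1:s$, defines a sum of at most
$s$ shifted submatrices of $C$, and hence a matrix of norm at most $2s\|R\|$.

The strictly lower block-triangular part of an $s\times s$ block matrix $B$
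has norm at most $\lceil\log_2s\rceil\|B\|\le\ell\|B\|$. To see this, split
the indices into two halves, separate the off-diagonal submatrix, and repeat
on the two diagonal submatrices. The complementary part then has norm at most
$(1+\ell)\|B\|\le2\ell\|B\|$. Therefore $\|Y\|\le6s\ell\|R\|$, and
$\|X\|\le3\|R\|+2\|Y\|\le6k\ell\|R\|$.

(c) Transpose (b).
\end{proof}

\subsection{The linearized problem}

We partition all $kn\times kn$ matrices and pencils into $3\times3$ blocks as
in \eqref{eq:S}. For a pencil $F$ and a constant matrix $X$, we put
\[
F^\sharp(\lambda):=\chi\,\Theta F^\star(\nu\lambda)\Theta,\qquad
X^\flat:=\Theta X^\star\Theta .
\]
These maps are isometric involutions, and
$(YFX)^\sharp=X^\flat F^\sharp Y^\flat$. The pencil $\Theta F$ has the
structure $(\star,\nu,\chi)$ if and only if $F^\sharp=F$.

\begin{lemma}\label{lem:linear}
There is a real-linear map that assigns to each $kn\times kn$ pencil $F$ two
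constant matrices $X,Y$ such that $T:=F+YL+LX$ has the following properties.
\begin{itemize}
\item[\rm(a)] The third block-row and block-column of $T$ are zero, and
$T_{11}$ is constant.
\item[\rm(b)] $\|X\|,\|Y\|,\|T_{12}\|,\|T_{21}\|\le\beta\|F\|$.
\item[\rm(c)] $\|T_{11}\|\le\|F\|$, $\|T_{22}\|\le3\gamma\|F\|$, and
$\|SW^{-1}T_{12}\|,\|T_{21}W^{-1}S\|\le2\gamma\|F\|$.
\end{itemize}
If $P$ has the structure $(\star,\nu,\chi)$, there is such a map on the space
$\{F:F^\sharp=F\}$ for which $Y=X^\flat$.
\end{lemma}

\begin{proof}
In the estimates we assume $\|F\|=1$. We look for
\[
X=\begin{bmatrix}0&0&X_{13}\\X_{21}&X_{22}&X_{23}\\0&0&X_{33}\end{bmatrix},
\qquad
Y=\begin{bmatrix}0&Y_{12}&0\\0&Y_{22}&0\\Y_{31}&Y_{32}&Y_{33}\end{bmatrix}.
\]
The blocks of $T$ are then
\begin{align*}
T_{11}&=F_{11}+\lambda(SE^TX_{21}+Y_{12}ES),\\
T_{12}&=F_{12}+Y_{12}M+\lambda SE^TX_{22},\\
T_{21}&=F_{21}+MX_{21}+\lambda Y_{22}ES,\\
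T_{22}&=F_{22}+Y_{22}M+MX_{22},\\
T_{13}&=F_{13}-WX_{13}+\lambda SE^TX_{23}+Y_{12}K^T,\\
T_{31}&=F_{31}-Y_{31}W+\lambda Y_{32}ES+KX_{21},\\
T_{23}&=(F_{23}+\lambda ESX_{13}+MX_{23})+K^TX_{33}+Y_{22}K^T,\\
T_{32}&=(F_{32}+\lambda Y_{31}SE^T+Y_{32}M)+KX_{22}+Y_{33}K,\\
T_{33}&=F_{33}+KX_{23}+Y_{32}K^T .
\end{align*}

First, Lemma \ref{lem:syl}(a) gives $X_{23}$ and $Y_{32}$, of norm at most
$k$, such that $T_{33}=0$.

Second, take $Z,Z'$ from Lemma \ref{lem:lyap} with $R=-F_{11}^1$, and set
\begin{align*}
X_{21}&=EZ-J_1^T(F_{31}^1+Y_{32}ES),&
Y_{31}&=(F_{31}^0-J_0X_{21})W^{-1},\\
Y_{12}&=Z'E^T-(F_{13}^1+SE^TX_{23})J_1,&
X_{13}&=W^{-1}(F_{13}^0-Y_{12}J_0^T).
\end{align*}
Since $J_1E=0$ and $J_1J_1^T=I$, we get $T_{31}=0$, $T_{13}=0$ and
$T_{11}=F_{11}^0$. By Lemma \ref{lem:lyap},
\begin{align}
\|X_{21}\|,\ \|Y_{12}\|&\le k+1+\tfrac1{2h},&
\|Y_{31}\|,\ \|X_{13}\|&\le k+2+\tfrac1{2h},\label{eq:big}\\
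\|X_{21}W^{-1}S\|,\ \|SW^{-1}Y_{12}\|&\le k+\tfrac32,&
\|Y_{31}S\|,\ \|SX_{13}\|&\le k+\tfrac52.\label{eq:small}
\end{align}

Third, by \eqref{eq:small}, the pencils in parentheses in $T_{23}$ and
$T_{32}$ have norm at most $2k+\frac72\le4k$. Parts (b) and (c) of Lemma
\ref{lem:syl} give $X_{22},Y_{33},X_{33},Y_{22}$, of norm at most $\gamma$,
such that $T_{32}=0$ and $T_{23}=0$. This proves (a).

Adding the bounds, we find
\[
\|X\|,\|Y\|\le\gamma+3k+3+\tfrac1h,\qquad
\|T_{12}\|,\|T_{21}\|\le\gamma+k+2+\tfrac1{2h},
\]
which proves (b). Moreover $\|T_{22}\|\le1+2\gamma$, and \eqref{eq:small}
gives $\|SW^{-1}T_{12}\|,\|T_{21}W^{-1}S\|\le\gamma+k+\frac52$. This proves
(c).

Finally, suppose that $P$ is structured and $F^\sharp=F$. Then $L^\sharp=L$
and $T^\sharp=F+X^\flat L+LY^\flat$. By \eqref{eq:inherit},
$(W^{-1}S)^\star=SW^{-1}$, so the triple $(Y^\flat,X^\flat,T^\sharp)$ also
satisfies (a)--(c). These conditions are convex. We may therefore replace
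$(X,Y)$ by $\frac12(X+Y^\flat,\,Y+X^\flat)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:radius}}

Write $\wt L=\Theta(L+\Delta)$, so that $\|\Delta\|\le\eps$. Since
$\eps_k=1/(256\gamma^2)$, the hypothesis gives
\begin{equation}\label{eq:hyp}
\beta^2\eps\le(8\gamma^2+2/\sigma)\,\eps\le1/16 .
\end{equation}
Let $X,Y,T$ depend on $F$ as in Lemma \ref{lem:linear}, and define
\[
\Phi(F):=\Delta+Y\Delta+\Delta X+Y(L+\Delta)X .
\]
If $\|F\|\le2\eps$, then $\|X\|,\|Y\|\le2\beta\eps$. As $\|L+\Delta\|\le2$, it
follows from \eqref{eq:hyp} that
\[
\|\Phi(F)\|\le\eps+4\beta\eps^2+8\beta^2\eps^2\le2\eps .
\]
By Brouwer's theorem, $\Phi$ has a fixed point $F$ with $\|F\|\le2\eps$. In
the structured case $\Delta^\sharp=\Delta$ and $Y=X^\flat$, so $\Phi$ maps the
space $\{F:F^\sharp=F\}$ into itself, and we take the fixed point there. At
the fixed point,
\begin{equation}\label{eq:equiv}
(I+Y)(L+\Delta)(I+X)=L+F+YL+LX=L+T .
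\end{equation}
Since
\begin{equation}\label{eq:lessh}
2\beta\eps\le1/(8\beta)<h\le1,
\end{equation}
the matrices $I+X$ and $I+Y$ are nonsingular. Thus $\wt L$ is strictly
equivalent to $L+T$.

By Lemma \ref{lem:linear}(a), the pencil $L+T$ has the form in Lemma
\ref{lem:lin}, with
\[
\wt W=W-T_{11},\qquad B=\lambda SE^T+T_{12},\qquad C=\lambda ES+T_{21},\qquad
\wt M=M+T_{22}.
\]
Here $\wt W$ is nonsingular, and $\wt W^{-1}=W^{-1}+\Omega$ with
$\|\Omega\|\le2\eps/(1-2\eps)\le3\eps$. Let $\wt Q$ and $\wt P$ be as in Lemma
\ref{lem:lin}. The coefficient of $\lambda^k$ in $\wt P$ is
\[
(S+E^TT_{21}^1)\,\wt W^{-1}\,(S+T_{12}^1E),
\]
which is nonsingular by Lemma \ref{lem:linear}(b) and \eqref{eq:lessh}. Hence
$\wt L$ is a strong linearization of $\wt P$.

Next we bound $\wt P-P$. We have $P=\Lambda Q\Lambda^T$ with
$Q=M+\lambda^2ESW^{-1}SE^T$, and
\[
\wt Q-Q=T_{22}+\lambda E\,(SW^{-1}T_{12})+\lambda\,(T_{21}W^{-1}S)\,E^T
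+T_{21}W^{-1}T_{12}+C\Omega B .
\]
The norm of a product of two pencils is at most twice the product of their
norms, and $\|B\|,\|C\|\le2$. So Lemma \ref{lem:linear} and \eqref{eq:hyp}
give
\[
\|\wt Q-Q\|\le6\gamma\eps+4\gamma\eps+4\gamma\eps+8\beta^2\eps^2+24\eps
\le15\gamma\eps .
\]
Each coefficient of $\Lambda(\wt Q-Q)\Lambda^T$ is a sum of at most $3m$
blocks of the three coefficients of $\wt Q-Q$. Therefore
\[
\|\wt P-P\|\le45m\gamma\eps=540k^3\ell\,\eps .
\]

It remains to check the structure. In the structured case $T^\sharp=T$, so
$\Theta(L+T)$ has the structure $(\star,\nu,\chi)$. The same is then true of
$\Theta_2\wt Q$, where $\Theta_2=\diag(\nu^{m-1},\dots,\nu,1)\otimes I_n$,
because it is a Schur complement in the leading $2\times2$ block submatrix of
$\Theta(L+T)$. Since $\Lambda(\lambda)=\Lambda(\nu\lambda)\Theta_2$, we have
\[
\wt P(\lambda)=\Lambda(\nu\lambda)\,\big(\Theta_2\wt Q(\lambda)\big)\,
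\Lambda(\lambda)^T ,
\]
and thus $\wt P^\star(\nu\lambda)=\chi\wt P(\lambda)$. In the Hermitian case
$\Theta=I$ and $Y=X^*$, so \eqref{eq:equiv} is a congruence. The claim on the
sign characteristic then follows from Lemma \ref{lem:lin}. \qed

\end{document}
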